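# Limits to loop-free simulation of truncated Gaussian distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a truncated Gaussian variable can be simulated exactly, in a bounded number of steps, without evaluating its normalising constant. The algorithms we study have a deterministic set-up followed by a random phase. The random phase may use standard variates, algebraic operations, finite tables and the usual acceptance tests, but no other transcendental function of a random quantity. For semi-finite intervals $[a,+\infty)$, and provided shape parameters and exponents do not depend on $a$, we prove that Mills' ratio must be algebraic over the set-up values and their derivatives. Hence no elementary set-up suffices. This extends to every dimension. For finite intervals $[a,b]$, we let shapes and exponents depend on the input, and prove that no elementary set-up suffices, even if it is given $\Phi(a)$.

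## 1. Introduction

Let $\varphi_\Sigma$ be the density of a centred Gaussian vector in $\mathbb R^d$ with non-singular covariance matrix $\Sigma$, and let $[a,b]=\prod_i[a_i,b_i]$, with $a_i<b_i\le+\infty$. The truncated Gaussian density is
$$p(x)=\frac{\varphi_\Sigma(x)}{Z}\,I(x\in[a,b]),\qquad Z=\int_{[a,b]}\varphi_\Sigma(x)\,dx .$$
We write $\varphi$ and $\Phi$ for the $N(0,1)$ density and distribution function.

Gibbs samplers for probit and related models need very many such draws, each with new truncation points. In one dimension there are two standard ways to obtain them. Inversion takes a fixed number of steps, but evaluates $Z$. Rejection (Devroye, 1986; Robert, 1995) avoids $Z$, but contains a loop. The table method of Chopin (2011) comes close to having both advantages. It never evaluates $\Phi$, and for most tabulated truncation points its first proposal is accepted with probability above $0.99$. Could a better table, or a better treatment of rejected points, remove the loop altogether?

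Other distributions give grounds for hope. Box and Muller (1958) simulate untruncated Gaussians with neither $\Phi$ nor a loop, and Devroye (1996) collects many such "one-liners". Greaves (2026a,b) recently obtained loop-free gamma generators that never evaluate the gamma function. Devroye (2026) gives a loop-free generator for every univariate log-concave density with known mode, but it needs the normalised density.

We show that the answer is negative for a class of algorithms defined in Section 2.2. The class allows arbitrary finite tables, any bounded number of auxiliary variates, and the tests used in rejection and acceptance-complement methods for Gaussian densities. It does not allow arbitrary exponentials, logarithms or integer parts of random quantities, so it is narrower than Devroye's class of one-liners.

The first part of the paper assumes that shape parameters and exponents are constants. We prove that the set-up of an exact algorithm must then, in an algebraic sense, compute $Z/\varphi_\Sigma(a)$. The second part drops this assumption, so that the class contains a gamma generator of Greaves's kind. We prove that it still contains no exact algorithm for finite intervals with an elementary set-up. Both results are local: an algorithm that they exclude is inexact for almost every input.

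Impossibility theorems are known for finite-state generators fed with random bits (Knuth and Yao, 1976), but we know of none for the real-number problem considered here. Our tools are classical. Integrals over domains defined by polynomial inequalities satisfy linear differential and difference equations (Bernstein, 1972; Oaku, 2013); see Koyama and Takemura (2012) for Gaussian orthant probabilities. We combine this fact with a theorem of Harris and Sibuya (1985), and with an argument on first integrals in the manner of Prelle and Singer (1983).

Section 2 defines loop-free algorithms and treats semi-finite intervals. Section 3 treats finite intervals. Section 4 covers higher dimensions and the recycling of exact draws. Section 5 discusses the limits of the results. Three lemmas are proved in the appendices.

## 2. One-dimensional case: semi-finite intervals

### 2.1. Review of loop-free methods

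The main device is the acceptance-complement method of Kronmal and Peterson (1981). In its simplest form, one has a density $q$ with $1/2\le p/q\le3/2$. One draws $Y\sim q$ and returns it with probability
$$p(Y)/q(Y)-1/2; \tag{2.1}$$
otherwise one returns a fresh draw from $q$. The output has density $(p-q/2)+q/2=p$.

Although (2.1) involves the normalising constant, auxiliary variates can sometimes bypass it. Here is an example in the spirit of Greaves (2026a). For $0<\alpha<1$ and independent uniform variates $U_1,U_2$, the variable
$$Y=\frac{U_1^{1/\alpha}}{U_1^{1/\alpha}+U_2^{1/(1-\alpha)}}$$
has density $q(y)=\alpha(1-\alpha)y^{\alpha-1}(1-y)^{-\alpha}/\max(y,1-y)$. If $p$ is the $\mathrm{Beta}(\alpha,1-\alpha)$ density, then
$$\frac{p(y)}{q(y)}=\frac{\sin\pi\alpha}{\pi\alpha(1-\alpha)}\max(y,1-y)\in[1/2,\,4/\pi].$$
So (2.1) applies. Multiplying its output by an independent exponential variate gives a $\mathrm{Gamma}(\alpha)$ variate, and $\Gamma(\alpha)$ is never computed.

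### 2.2. The class of algorithms

The input $\theta$ ranges over a connected open set $\Omega$. It is $a$ in this section, and $(a,b)$ in Section 3. A function is *semi-algebraic* if its graph is a finite union of sets defined by finitely many polynomial equations and inequalities.

A *loop-free algorithm* has two phases. The *set-up* computes finitely many real-analytic functions of $\theta$, the *set-up values*. These include the coordinates of $\theta$ and any real constants. The *random phase* is a finite program without loops, which may branch on the signs of values already computed. Its steps are of three kinds.

1. Apply a semi-algebraic function to values already computed.
2. Draw an independent $\mathrm{Gamma}(s)$ variate, where $s>0$ is a set-up value. One may also draw a standard exponential or Gaussian variate truncated to an interval, provided the finite end-points of that interval and the reciprocal of its probability are set-up values.
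3. Toss a coin. Its probability, which must lie in $[0,1]$, is a polynomial in the set-up values and in quantities of the form
$$\Phi(g),\qquad e^{-|g|},\qquad \min(|g|,1)^s,$$
where $g$ is a value already computed and $s>0$ is a set-up value.

The algorithm has *fixed shapes* if the numbers $s$ in Steps 2 and 3 are constants. It is *exact on* $\Theta$ if its output has the target distribution for every $\theta\in\Theta$. A set-up that contains tests is handled by treating each branch separately.

Step 1 covers arithmetic, roots, sorting and look-ups in finite tables. Together with Step 2 it produces uniform, exponential, Gaussian, beta and Student variates. It also produces powers $U^{1/s}$, which are $\mathrm{Beta}(s,1)$.

Any fixed number of rounds of the univariate samplers of Devroye (1986), Robert (1995) or Chopin (2011) is therefore loop-free, with fixed shapes. The gamma generator above is loop-free with variable shapes, and the only variable-shape draws it uses are powers of uniforms.

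A *tower* over a field $K_0$ of meromorphic functions is a sequence $y_1,\dots,y_N$ of holomorphic functions with the following property. Each $y_j$ is algebraic over $K_{j-1}=K_0(y_1,\dots,y_{j-1})$, or is the exponential or a logarithm of an element of $K_{j-1}$. The elements of $K_N$ are *elementary over* $K_0$, or simply *elementary* when $K_0=\mathbb C(\theta)$. This includes trigonometric functions and their inverses. By Liouville's theorem, $\Phi$ is not elementary on any open set (Rosenlicht, 1972).

### 2.3. An identity for the normalising constant

Call a set $A\subset\mathbb R^m\times\mathbb R^n$ *basic* if
$$A=\{(t,w):w_1>0,\dots,w_n>0,\ f_1(t,w)>0,\dots,f_l(t,w)>0\}$$
for non-zero real polynomials $f_j$. For $s\in\mathbb C^n$ with $\operatorname{Re}s>0$ componentwise, put
$$H_A(t,s)=\int I\{(t,w)\in A\}\prod_{i=1}^n w_i^{s_i-1}e^{-w_i}\,dw. \tag{2.2}$$

From now on $\Theta\subset\Omega$ has positive Lebesgue measure. To *shrink* $\Omega$ is to replace it by a ball that still meets $\Theta$ in positive measure, and to intersect $\Theta$ with that ball. By shrinking, one may avoid the zeros of any non-zero analytic function. The next lemma holds in every dimension.

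**Lemma 1.** *Suppose a loop-free algorithm for the truncated Gaussian distribution is exact on $\Theta$. After shrinking $\Omega$,*
$$\frac1{Z(\theta)}=\frac{1}{\prod_i\Gamma(s_i(\theta))}\sum_k c_k(\theta)\,H_{A_k}\big(t(\theta),s(\theta)\big),\qquad\theta\in\Theta. \tag{2.3}$$
*The sum is finite, the $A_k$ are basic, and the $c_k$ are polynomials in the set-up values. The $t_i$ are algebraically independent set-up values. The $s_i$ are positive set-up values, which are constant if the algorithm has fixed shapes.*

*Proof.* Shrink $\Omega$ so that a fixed box $B$ of positive volume lies in every truncation region. The output then falls in $B$ with probability $c/Z(\theta)$, for a constant $c>0$.

Fix a branch of the program and the outcomes of its coins. Every computed value is now a semi-algebraic function of the set-up values and the variates. The probability of this execution, with output in $B$, is the expectation of a semi-algebraic indicator times the probabilities of the chosen coin outcomes.

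Expand this product into monomials. Each factor $\Phi(g)$, $e^{-|g|}$ or $\min(|g|,1)^s$ is the conditional probability of a comparison between $g$ or $|g|$ and a fresh Gaussian, exponential or $\mathrm{Beta}(s,1)$ variate. A truncated draw may be replaced by an untruncated one, at the cost of an indicator and a set-up factor. All these variates are semi-algebraic functions of independent gamma variates.

Summing over executions expresses $c/Z$ as a linear combination of probabilities of semi-algebraic events in the set-up values and one vector of independent gamma variates. The coefficients are polynomials in the set-up values.

Now take a maximal algebraically independent family $t$ of set-up values. Every other set-up value is a root of a polynomial with coefficients in $\mathbb R[t]$. Take one of least degree, and shrink $\Omega$ so that the root is simple. By the implicit function theorem, that value is locally a semi-algebraic function of $t$. After shrinking again, the events are semi-algebraic in $(t,w)$.

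Finally, split each event according to the signs of its defining polynomials $f_j$. By algebraic independence, we may shrink $\Omega$ so that no $f_j(t(\theta),\cdot)$ vanishes identically. The pieces on which some $f_j$ is zero then have probability zero, and the other pieces are basic. ∎

### 2.4. Result

**Theorem 1.** *Suppose a loop-free algorithm with fixed shapes simulates $N(0,1)$ truncated to $[a,+\infty)$ exactly, for all $a$ in a set of positive measure. Let $K$ be the field generated over $\mathbb R$ by its set-up values and all their derivatives. Then Mills' ratio $\Phi(-a)/\varphi(a)$ is algebraic over $K$. In particular, the set-up values cannot all be elementary.*

Say that a function is *finite over* $K$ if it and all its partial derivatives span a finite-dimensional vector space over $K$. The following known fact is proved in Appendix A.

**Lemma 2.** *Let $A$ be basic and let $s>0$ be fixed. Outside the zeros of a non-zero polynomial, $H_A(\cdot,s)$ is analytic and finite over $\mathbb R(t)$.*

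The next lemma is the theorem of Harris and Sibuya (1985), in several variables. The use of valuations to prove it goes back to Sperber (1986).

**Lemma 3.** *Let $K\supset\mathbb R$ be a field of meromorphic functions, and let $Z\ne0$ be analytic. If $Z$ and $1/Z$ are finite over $K$, then every $\partial^\nu Z/Z$ is algebraic over $K$.*

*Proof.* By Leibniz's rule, the formal power series
$$f(x)=\sum_\nu\frac{\partial^\nu Z}{Z}\frac{x^\nu}{\nu!},\qquad g(x)=\sum_\nu Z\,\partial^\nu(1/Z)\frac{x^\nu}{\nu!}$$
satisfy $fg=1$. Their coefficients lie in a finite-dimensional $K$-space, so they generate a finitely generated extension $L$ of $K$.

Suppose a coefficient $u$ of $f$ is transcendental over $K$. Complete $u$ to a transcendence basis, and extend the valuation $-\deg_u$ to $L$. This gives a discrete valuation $v$, trivial on $K$, with $v(u)<0$.

On a finite-dimensional $K$-space, $v$ is bounded below. Let $v(f)$ and $v(g)$ be the least valuations of the coefficients. Power series over the residue field form an integral domain, so $v(f)+v(g)=v(fg)=0$. But $v(f)<0$, and $v(g)\le0$ because $g(0)=1$. ∎

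*Proof of Theorem 1.* Here $Z=\Phi(-a)$ satisfies $Z''=-aZ'$, so it is finite over $K$.

The $t_i$ in (2.3) are algebraically independent, so we may shrink $\Omega$ until $t(\Omega)$ avoids the exceptional sets of Lemma 2. By the chain rule, the right-hand side of (2.3) is then analytic and finite over $K$. It equals $1/Z$ on a set of positive measure, hence on all of $\Omega$.

Lemma 3 shows that $Z'/Z=-\varphi(a)/\Phi(-a)$ is algebraic over $K$. If the set-up were elementary, $\Phi$ would be elementary too. ∎

The theorem has a converse. Applied to a univariate truncated Gaussian, the generator of Devroye (2026, Theorem 1) uses uniform and exponential proposals, and coins of the kind in Step 3. Its set-up is elementary in the truncation points and $Z$. A single evaluation of $\Phi(-a)$ therefore removes the loop.

Without that evaluation, the size of the table is irrelevant. Stop Chopin's algorithm after any fixed number of rounds, and complete it by any loop-free procedure with fixed shapes and an elementary set-up. The result is inexact for almost every $a$.

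## 3. One-dimensional case: finite intervals

We now let shapes depend on the input $\theta=(a,b)$, with $a<b<+\infty$, and we have $Z=\Phi(b)-\Phi(a)$.

**Theorem 2.** *Consider a loop-free algorithm, with fixed or variable shapes, whose set-up values are elementary over $\mathbb C(a,b,\Phi(a))$. The set of $(a,b)$ for which it simulates $N(0,1)$ truncated to $[a,b]$ exactly has Lebesgue measure zero.*

Such an algorithm may call an exact generator for $[a,+\infty)$, since Step 2 allows this once $\Phi(a)$ is known. By symmetry, $\Phi(a)$ may be replaced by $\Phi(b)$ in the statement.

### 3.1. Principle of the proof

Lemma 2 no longer applies: as a function of $s$, the integral (2.2) may equal $\Gamma(s)$, which satisfies no algebraic differential equation. Instead, we continue both sides of (2.3) to complex $(a,b)$.

The singularities of the right-hand side lie where some polynomial in the set-up values vanishes. The left-hand side has poles along a curve on which no non-zero function of that kind vanishes identically. The next two lemmas make these statements precise.

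**Lemma 4.** *For each basic set $A$ there is a non-zero polynomial $D(t)$ with the following property. Let $\sigma$ be a path in $\mathbb C^m\setminus\{D=0\}$ starting at a real point $t^0$, and let $S\subset\mathbb C^n$ be a bounded open ball centred at $0$. Then there are a non-zero polynomial $\rho(t,s)$ and a function $\widetilde H(t,s)$ such that:*

- *$\widetilde H$ is holomorphic for $t$ near $t^0$ and $s\in S$, and continues along $\sigma$ as a holomorphic function of $(t,s)$, $s\in S$;*
- *$\widetilde H=\rho H_A$ for real $t$ near $t^0$ and $s\in S$ with $\operatorname{Re}s>0$.*

The proof is in Appendix A.

We now construct the curve. The entire function $\Phi$ has order two and is not the exponential of a polynomial. By Hadamard's factorisation theorem it has a complex zero $\zeta$. Since $\Phi'(\zeta)\ne0$, it has a holomorphic inverse $\chi$ near $0$, with $\chi(0)=\zeta$.

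Let $V$ be a connected complex neighbourhood of a ray $(-\infty,b_0)$, chosen so that $\Phi(V)$ lies in the domain of $\chi$. Then $Z$ vanishes on the smooth curve
$$\mathcal C=\{(\chi(\Phi(b)),\,b):b\in V\}.$$
Let $R_0=\mathbb C[a,b,\varphi(a),\varphi(b),\Phi(a)]$, and let $K_0$ be its field of fractions. For a tower over $K_0$, write $R_j=R_0[y_1,\dots,y_j]$.

**Lemma 5.** *Let $y_1,\dots,y_N$ be a tower over $K_0$, holomorphic near a point of $\mathcal C$. No non-zero element of $R_N$ vanishes identically on $\mathcal C$ near that point.*

The proof is in Appendix B.

### 3.2. Proof of Theorem 2

Suppose the algorithm is exact on a set $\Theta$ of positive measure, and apply Lemma 1. Take a tower over $K_0$ whose last field $K_N$ contains the set-up values. Let $D_k$ be the polynomial that Lemma 4 gives for $A_k$. The function $D_k(t(\theta))$ is not identically zero, because the $t_i$ are algebraically independent.

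*Continuation of the set-up.* For each $j$, choose a non-zero $g_j\in R_{j-1}$ as follows.

- If $y_j=e^u$, then $u$ is holomorphic where $g_j\neq0$.
- If $y_j=\log u$, then $u$ is holomorphic and non-zero where $g_j\ne0$.
- If $y_j$ is algebraic, then its monic minimal polynomial has holomorphic coefficients and simple roots where $g_j\neq0$.

Choose also a non-zero $g_{N+1}\in R_N$ such that, where $g_{N+1}\ne0$, the set-up values are holomorphic and every $D_k(t)$ is non-zero. Products of suitable numerators and denominators have these properties. Let $\theta^0$ be a density point of $\Theta$ at which no $g_j$ vanishes.

Put $M_0=\mathbb C^2$, and let $M_j$ be the universal cover of $M_{j-1}\setminus\{g_j=0\}$, with a base point above $\theta^0$. Inductively, $M_j$ is a connected complex manifold that maps locally biholomorphically to $\mathbb C^2$, and $y_1,\dots,y_j$ extend holomorphically to it.

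Each $M_j$ has a point above $\mathcal C$. Indeed, if $M_{j-1}$ has one, then Lemma 5 shows that $g_j$ is non-zero at some nearby point above $\mathcal C$. The same holds for the connected set $M_N\setminus\{g_{N+1}=0\}$. In that set, choose a path $\gamma$ from the base point to a point above $\mathcal C$.

*Continuation of the integrals.* Apply Lemma 4 to each $A_k$, with $\sigma=t\circ\gamma$ and a ball $S$ containing $s(\gamma)$. This gives $\rho_k$ and $\widetilde H_k$.

The function $\rho_k(t(\theta),s(\theta))$ may vanish identically. However, some derivative of $\rho_k$ in $s$ is a non-zero polynomial in $t$ alone, and this does not vanish identically at $t(\theta)$. So there is a multi-index $\nu$ of least order for which
$$e_k(\theta)=(\partial_s^\nu\rho_k)\big(t(\theta),s(\theta)\big)$$
is not identically zero. By Leibniz's rule and the minimality of $\nu$,
$$e_k(\theta)\,H_{A_k}\big(t(\theta),s(\theta)\big)=(\partial_s^\nu\widetilde H_k)\big(t(\theta),s(\theta)\big)$$
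for real $\theta$ near $\theta^0$. The right-hand side continues holomorphically along $\gamma$.

*The contradiction.* Let $E=\prod_ke_k$, a non-zero element of $K_N$ that is holomorphic along $\gamma$. Multiply (2.3) by $EZ$. Since $1/\Gamma$ is entire, we obtain
$$E=Zh$$
on $\Theta$ near $\theta^0$, where $h$ continues holomorphically along $\gamma$. This identity holds on a real set of positive measure, hence near $\theta^0$, and hence all along $\gamma$.

Near the end of $\gamma$, it shows that $E$ vanishes on $\mathcal C$. So does a numerator of $E$ in $R_N$, which contradicts Lemma 5. ∎

## 4. Generalisations

### 4.1. Two or more dimensions

**Theorem 3.** *Fix $d\geq 1$, a non-singular covariance matrix $\Sigma$ and upper limits $b_i\le+\infty$. Suppose a loop-free algorithm with fixed shapes simulates $N_d(0,\Sigma)$ truncated to $[a,b]$ exactly, for all $a$ in a set of positive measure in $\mathbb R^d$. Then $Z(a)/\varphi_\Sigma(a)$ is algebraic over the field $K$ generated over $\mathbb R$ by the set-up values and all their partial derivatives. In particular, the set-up values cannot all be elementary.*

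*Proof.* As in Theorem 1, $1/Z$ is finite over $K$ after shrinking $\Omega$. Moreover, $Z(a)$ is the probability of a semi-algebraic event in $a$ and gamma variates of fixed shapes. By Lemma 2, after a further shrinking, it is finite over $\mathbb R(a)\subset K$. Lemma 3 now shows that
$$\partial_1\cdots\partial_dZ/Z=(-1)^d\varphi_\Sigma(a)/Z$$
is algebraic over $K$.

If the set-up were elementary, $Z$ and $\partial_2\cdots\partial_dZ$ would be elementary. For generic fixed $a_2,\dots,a_d$, the latter has the form $c_0+c_1\Phi(c_2a_1+c_3)$ with $c_1c_2\ne0$. This contradicts Liouville's theorem. ∎

### 4.2. Recycling exact draws

One might hope to pay for a loop only occasionally, and to stretch the resulting draws into a larger sample. This does not help.

**Corollary.** *For any fixed $r$, Theorems 1 to 3 remain true if the algorithm is given $r$ independent draws from the target distribution and must return $r+1$ independent draws from it.*

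*Proof.* In the proof of Lemma 1, all the outputs fall in $B$ with probability $(c/Z)^{r+1}$. Each given draw may be replaced by an untruncated Gaussian vector, at the cost of a semi-algebraic indicator and a factor $1/Z$. Multiplying by $Z^r$ gives (2.3) again, and the three theorems use nothing else about the algorithm. ∎

## 5. Conclusion

Within the class of Section 2.2, and under the conditions of Theorems 1 to 3, an elementary set-up cannot replace the rejection loop. These results concern exact simulation. They do not prevent a loop-free algorithm from being accurate to machine precision.

Some restriction on the random phase is necessary. Take $\theta=(a,b)$ near $\theta^0=(0,1/2)$, and let $q$ be uniform on $[a,b]$. Then $p(x)/q(x)=c(\theta)\varphi(x)$ lies in $(0.9,1.1)$, where
$$c(\theta)=(b-a)/Z=\sum_\nu c_\nu(\theta-\theta^0)^\nu .$$
For small $\varepsilon$, put $\eta=\sum_{\nu\ne0}|c_\nu|\varepsilon^{|\nu|}$, and draw $\nu\neq0$ with probability $|c_\nu|\varepsilon^{|\nu|}/\eta$. When $\|\theta-\theta^0\|_\infty<\varepsilon$, the variable
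$$c_0+\eta\operatorname{sign}(c_\nu)\{(\theta-\theta^0)/\varepsilon\}^\nu$$
has mean $c(\theta)$ and lies within $\eta$ of $c_0$. It may therefore replace $c(\theta)$ in (2.1). So Theorem 2 would fail if drawing an exponent from an infinite table, and raising to that power, counted as single steps.

We have not settled two cases. The first is a random phase that applies exponentials and logarithms freely. The second is a semi-finite interval with variable shapes. There the poles of $1/Z$ are isolated points, so the argument of Section 3 does not apply.

## Appendix A: Proofs of Lemmas 2 and 4

Write $H=H_A$. Regard each $f_j$ as a polynomial in $w$, choose one non-zero coefficient of each, and let $D_0(t)$ be their product. By dominated convergence, $H$ is continuous in $t$ where $D_0\ne0$. For every real $t$, it is holomorphic in $s$ on $\{\operatorname{Re}s>0\}$.

### A1. Linear equations

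For each $i$, and each vector $\beta$ of positive integers, there are relations
$$\sum_jp_{ij}(t,s)\,\partial_{t_i}^jH(t,s)=0, \tag{A.1}$$
$$\sum_jq_j(t,s)\,H(t,s+j\beta)=0. \tag{A.2}$$
Each has finitely many polynomial coefficients, not all zero. They hold as distributions in $t$, whenever $\operatorname{Re}s>0$. We prove this by the counting argument of Bernstein (1972) and Lipshitz (1988).

Let $F=w_1\cdots w_nf_1\cdots f_l$ and
$$\psi_\lambda=I_A\,F^\lambda\prod_kw_k^{s_k-1}e^{-w_k}.$$
For $\operatorname{Re}\lambda>N+1$, this function is of class $C^N$ on $\mathbb R^{m+n}$. For $|\mu|+j\le N$, induction gives
$$\partial_w^\mu\partial_{t_i}^j\psi_\lambda=P_{\mu j}\,\psi_{\lambda-N},$$
where $P_{\mu j}$ is a polynomial in $(t,s,\lambda,w)$ of degree at most $N\deg F$ in $w$.

The number of pairs $(\mu,j)$ grows like $N^{n+1}$. The polynomials in $w$ of that degree form a space of dimension $O(N^n)$ over $\mathbb R(t,s,\lambda)$. For large $N$, there is therefore a relation
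$$\sum_{\mu,j}c_{\mu j}(t,s,\lambda)\,\partial_w^\mu\partial_{t_i}^j\psi_\lambda=0$$
with polynomial coefficients. After dividing by a power of $\lambda$, not all of them vanish at $\lambda=0$.

Let $\mu^0$ have least order among the $\mu$ for which some $c_{\mu j}(\cdot,\cdot,0)$ is non-zero. Multiply the relation by $\omega(t)w^{\mu^0}$, where $\omega$ is a test function, and integrate by parts:
$$\sum_{\mu,j}(-1)^{|\mu|+j}\iint\partial_{t_i}^j(c_{\mu j}\omega)\;\partial_w^\mu(w^{\mu^0})\;\psi_\lambda\,dw\,dt=0.$$
The left-hand side is holomorphic on $\{\operatorname{Re}\lambda>0\}$, so it vanishes there. Let $\lambda\downarrow0$, using dominated convergence. Only the terms with $\mu=\mu^0$ survive, and they give (A.1).

To obtain (A.2), replace $\partial_{t_i}^j\psi_\lambda$ by $w^{j\beta}\psi_\lambda$ throughout. The degrees in $w$ remain $O(N)$.

Differentiating if necessary, assume that (A.1) has order $r_i\ge1$. Let $\Delta(t,s)$ be the product of the leading coefficients of these $m$ equations. Let $Y$ be the vector of derivatives $\partial_t^\nu H$ with $\nu_i<r_i$ for all $i$. By Leibniz's rule, where $\Delta\ne0$,
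$$\partial_{t_i}Y=G_i(t,s)\,Y,\qquad i=1,\dots,m. \tag{A.3}$$
The entries of the matrices $G_i$ are polynomials divided by powers of $\Delta$.

A distributional solution of (A.3) is smooth, since each use of the system raises its local Sobolev regularity by one. Solving along segments from a real point $t^0$ gives
$$Y(t,s)=Q(t,s)\,Y(t^0,s),\qquad Q(t^0,s)=\mathrm{Id}. \tag{A.4}$$
The matrix $Q$ is holomorphic on any product of a complex ball centred at $t^0$ with an open set of values of $s$, provided $\Delta$ does not vanish on that product.

### A2. Proof of Lemma 2

Carry out the argument of A1 with $s$ fixed, working over $\mathbb R(t,\lambda)$. Then $\Delta$ is a non-zero polynomial in $t$. Where $D_0\Delta\ne0$, the function $H$ is continuous, so (A.4) shows that it is analytic. By (A.3), all its derivatives lie in the $\mathbb R(t)$-span of the entries of $Y$. ∎

### A3. Proof of Lemma 4

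Let $\Delta^*$ be the part of $\Delta$ of highest total degree $\delta$ in $s$. Choose a vector $\beta$ of positive integers such that $\Delta^*(t,\beta)$ is not identically zero, and put $D(t)=D_0(t)\Delta^*(t,\beta)$.

Cover $\sigma$ by a finite chain of balls whose closures avoid $\{D=0\}$. The first is centred at $t^0$, and each later one is centred in its predecessor. As $j\to\infty$,
$$j^{-\delta}\Delta(t,s+j\beta)\longrightarrow\Delta^*(t,\beta),$$
uniformly for $t$ in these closed balls and $s\in\overline S$. So there is $J$ such that, for all $j\ge J$, we have $\Delta(t,s+j\beta)\ne0$ and $\operatorname{Re}(s+j\beta)>0$ there.

Fix $j\ge J$, and apply (A.4) at $s+j\beta$. Integrate it against a smooth probability density $\omega(t)$ supported close to $t^0$. The left-hand side is holomorphic in $s$, as one sees by moving the derivatives onto $\omega$. The matrix $\int\omega Q\,dt$ is holomorphic and close to the identity. Hence $Y(t^0,s+j\beta)$ is holomorphic on $S$.

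By (A.4), $Y(t,s+j\beta)$ extends holomorphically to the product of the first ball with $S$. It still satisfies (A.3) there, by the identity theorem. Solving (A.3) from the centre of each successive ball continues it along $\sigma$. Thus $H(t,s+j\beta)$ has the required continuation for every $j\ge J$.

It remains to return to $j=0$. By continuity, (A.2) holds pointwise where $D_0\ne0$. We may assume $q_0\ne0$: translate $s$ by a multiple of $\beta$, and extend the relation to $\{\operatorname{Re}s>0\}$ by the identity theorem. Applying it repeatedly gives a finite sum
$$\rho(t,s)H(t,s)=\sum_{j\ge J}\rho^{(j)}(t,s)\,H(t,s+j\beta),\qquad\rho(t,s)=\prod_{j=0}^{J-1}q_0(t,s+j\beta),$$
with polynomial coefficients $\rho^{(j)}$. The right-hand side defines $\widetilde H$. ∎

## Appendix B: Proof of Lemma 5

We argue by induction on the length of the tower.

### B1. The ring $R_0$

A non-zero element of $R_0$ is a finite sum $\sum_{i,j}h_{ij}(a)\,b^i\varphi(b)^j$, where the $h_{ij}$ are entire and not all zero. Suppose it vanishes on a piece of $\mathcal C$, and hence on all of $\mathcal C$.

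Put $v=\Phi(b)$ and $\mu(b)=\varphi(b)/\Phi(b)$. Then
$$\sum_{i,j}g_{ij}(v)\,b^i\mu(b)^j=0,\qquad g_{ij}(v)=v^jh_{ij}(\chi(v)).$$
The $g_{ij}$ are holomorphic at $0$ and not all zero. After dividing them by a common power of $v$, the polynomial $P(b,\mu)=\sum g_{ij}(0)b^i\mu^j$ is non-zero.

As $b\to-\infty$, $v$ decays faster than every power of $|b|$, while $\mu(b)\sim|b|$. So $P(b,\mu(b))=O(|b|^{-k})$ for every $k$. Now Mills' ratio has the asymptotic expansion
$$\frac1{\mu(b)}\sim\sum_{k\ge0}\frac{(-1)^k(2k-1)!!}{|b|^{2k+1}}.$$
It follows that this formal series is algebraic over $\mathbb C(b)$. By Puiseux's theorem an algebraic series converges for large $|b|$, whereas this one diverges. This proves the lemma for $R_0$.

### B2. The induction step

The vector fields $X_a=\varphi(a)^{-1}\partial_a$ and $X_b=\varphi(b)^{-1}\partial_b$ commute, and preserve every $K_j$. Their sum $T$ satisfies $TZ=0$. Since $dZ\neq0$, $T$ is tangent to $\mathcal C$, and it is nowhere zero.

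Assume the lemma for $R_{j-1}$. Restriction to $\mathcal C$ then embeds $K_{j-1}$ in the field of meromorphic germs on $\mathcal C$. An element killed by $T$ is constant along $\mathcal C$, so
$$u\in K_{j-1},\quad Tu=0\quad\Longrightarrow\quad u\in\mathbb C. \tag{B.1}$$

Write $y=y_j$. Restriction extends to the ring $K_{j-1}[y]$, and its kernel is a prime ideal stable under $T$. We must show that this kernel is zero. If $y$ is algebraic over $K_{j-1}$, the ring is a field and there is nothing to prove. Otherwise, suppose the kernel is generated by a monic irreducible polynomial
$$P=y^n+u_{n-1}y^{n-1}+\dots+u_0,\qquad n\ge1.$$

*Case $y=\log u$.* Here $Ty\in K_{j-1}$. Thus $TP$ lies in the kernel and has degree less than $n$, so $TP=0$. Its coefficient of $y^{n-1}$ shows that $T\Lambda=0$, where $\Lambda=ny+u_{n-1}$.

*Case $y=e^u$.* By the induction hypothesis, $u$ is finite at generic points of $\mathcal C$, so $y$ is not in the kernel. As $P$ is irreducible, $u_0\ne0$. The polynomial $TP-n(Tu)P$ lies in the kernel and has degree less than $n$, so it is zero. Its constant term gives $Tu_0=n(Tu)u_0$. Thus $T\Lambda=0$, where $\Lambda=\log(y^n/u_0)$ on a suitable open set.

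In both cases $\Lambda$ is elementary over $K_0$. It is not constant, because $y$ is transcendental over $K_{j-1}$. Moreover $X_b\Lambda\in K_{j-1}$ and $TX_b\Lambda=X_bT\Lambda=0$. By (B.1), $X_b\Lambda$ is a constant $\kappa$, and then $X_a\Lambda=-\kappa$. Therefore
$$\Lambda=\kappa\{\Phi(b)-\Phi(a)\}+\text{constant},\qquad\kappa\ne0.$$
Fixing a generic value of $a$ makes $\Phi(b)$ an elementary function of $b$, contrary to Liouville's theorem. So the kernel is zero. ∎
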